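# Slack-Consistent Fair Learning Needs No Group Attribute and No Extra Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair learning procedure is *slack-consistent* if each individual's prediction is monotone in the permitted violation of group parity. Nachum and Jiang showed that standard methods lack this property. Their remedy uses randomized thresholds, needs the group attribute at prediction time, and has no accuracy guarantee against a given model class. We remove all three limitations. For any class of VC dimension $d$ and any atomless feature distribution, we learn deterministic, attribute-blind, slack-consistent classifiers that match the best randomized classifier over the class, within $\varepsilon$, at every slack at once. The sample size is $O((d+\log(1/\delta))/\varepsilon^2)$, the order already needed to learn one classifier with no fairness constraint. We show that the learner must leave the class, and that merging separately trained models as black boxes loses a logarithmic factor. For arbitrary distributions, we give a polynomial-time method that makes any $M$ trained models slack-consistent with the optimal $O(\log(M/\delta)/\varepsilon^2)$ examples.

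## 1 INTRODUCTION

Fair classifiers are usually trained with a tolerance, or *slack*, that bounds the disparity between two groups. Nachum and Jiang [1] observed that tightening the slack can accept a person, then reject them, then accept them again. This happens under both post-processing [2] and constrained optimization [3]. They proved that post-processing avoids it when the score is Bayes-optimal within each group and thresholds may be randomized. They also noted that randomized decisions and access to the group attribute are often unacceptable.

Full knowledge of the distribution makes the difficulty disappear. The Bayes-optimal fair classifier thresholds a quantity that is affine in the Lagrange multiplier [4, 5], so each decision changes at most once. The remaining question is statistical: what does consistency cost a learner who has a finite sample and a misspecified model class?

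We show that the cost is only a constant factor in sample size, even without the group attribute (Theorem 3). The same holds for repairing a finite list of trained models, and that repair is efficient (Theorem 4).

The closest earlier work concerns omniprediction [6], where one predictor serves many decision problems. Multicalibrated predictors can be post-processed to compete with a class under fairness constraints [7, 8]. For binary outcomes, Okoroafor, Kleinberg and Kim [9] obtain $\tilde O(d/\varepsilon^2)$ samples. Gibbs and Tibshirani [10] reach this rate by merging cost-sensitive classifiers into one nested family. Noarov and Roth [11] derandomize such predictors, again up to logarithmic factors.

Without the attribute, the outcome to be forecast includes the group, and the direction in which each prediction should move must itself be learned. General multiclass omniprediction guarantees have a larger exponent in $1/\varepsilon$ [12]. The forecasts of Noarov et al. [13], which are unbiased on specified events, are better suited to our problem, and we build on them. A direct application pays for a union bound over $1/\varepsilon$ trade-offs. Our main technical contribution is a recursion that removes this cost by postponing close decisions.

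## 2 BACKGROUND

Examples $(X,A,Y)$ are i.i.d., with features $X\in\mathcal X\subseteq\mathbb R^k$, group $A\in\{1,2\}$ and label $Y\in\{0,1\}$. A classifier is a map $f:\mathcal X\to[0,1]$, so $A$ is needed only in training. Its loss and bias are
$$L(f)=\mathbb E|f(X)-Y|,\qquad B(f)=\mathbb E[f\mid E_1]-\mathbb E[f\mid E_2].$$
Here $E_j=\{A=j\}$ for demographic parity and $E_j=\{A=j,Y=1\}$ for equal opportunity. We assume $\Pr(E_j)\ge\pi$ for a fixed $\pi\in(0,1/8]$. The letter $C$ and all asymptotic notation hide constants that depend only on $\pi$.

Let $\mathcal H$ be a class of $\{0,1\}$-valued classifiers with VC dimension $d\geq1$. We assume it contains the zero classifier; adding it raises $d$ by at most one. Put
$$\mathrm{OPT}(\beta)=\inf\{L(g):g\in\operatorname{conv}\mathcal H,\ |B(g)|\le\beta\},\qquad D=d+\log(1/\delta).$$
In upper bounds it suffices to obtain error $C\varepsilon$ with failure probability $C\delta$, for small $\varepsilon$ and $\delta$.

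Loss and bias are linear in the classifier:
$$L(f)=\mathbb EY-\mathbb E[f\cdot(2Y-1)],\qquad B(f)=\mathbb E[fW],\qquad W=\frac{1_{E_1}}{\Pr(E_1)}-\frac{1_{E_2}}{\Pr(E_2)}.$$
Estimating the two probabilities from $C\log(1/\delta)/\varepsilon^2$ examples changes $B$ by at most $C\varepsilon$, uniformly in $f$. After rescaling bias and slack by a constant, our upper bounds may therefore assume that $W$ is observed and $|W|\le1$.

We use two standard facts [14, 15], with the usual measurability conventions. Hats denote empirical quantities.

**(F1)** Let $\mathcal F$ have VC dimension at most $d$, let $|V|\le1$, and let $T$ be a fixed event of probability at most $\kappa$. For $\Lambda\ge1$, with probability $1-e^{-\Lambda}$ over $n$ examples,
$$\sup_{f\in\mathcal F}\big|(\hat{\mathbb E}-\mathbb E)[fV1_T]\big|\le C\sqrt{\kappa(d+\Lambda)/n}+C(d+\Lambda)/n.$$
For $\kappa=1$ this is the chained VC inequality. The general case follows by conditioning on the number of examples in $T$ and applying Bernstein's inequality to that number.

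**(F2)** From $CD\log(2/r_0)/r_0$ examples one can construct, with probability $1-\delta$, an $r$-net of $\mathcal H$ for every $r\in[r_0,1]$. The distance is $\Pr(h\ne h')$, and the net has size at most $(C/r)^{Cd}$. Indeed, empirical $r/4$-nets have this size, and the relative VC inequality transfers them to the population.

## 3 SLACK-CONSISTENT LEARNING

**Definition 1.** A family $(f_\beta)_{\beta\ge0}$ is *slack-consistent* [1] if $\beta\mapsto f_\beta(x)$ is monotone for every $x$. The direction may depend on $x$. The family is *$\varepsilon$-optimal* if, for every $\beta\ge0$,
$$|B(f_\beta)|\le\beta+\varepsilon\qquad\text{and}\qquad L(f_\beta)\le\mathrm{OPT}(\beta)+\varepsilon.$$

We first pass from slacks to multipliers. For $z\in\mathbb R^2$ and $\lambda\in[0,1]$, write $z(\lambda)=(1-\lambda)z_0+\lambda z_1$. Given a sign $s\in\{\pm1\}$, define
$$Z=(2Y-1,\,-sW),\qquad G_\lambda(f)=\mathbb E[f(X)Z(\lambda)],\qquad G^*_\lambda=\sup_{h\in\mathcal H}G_\lambda(h).$$
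We call $G_\lambda(f)$ the *gain* of $f$.

**Definition 2.** An *$\eta$-chain* consists of consecutive closed intervals $I_1,\dots,I_m$ covering $[0,1]$ and $\{0,1\}$-valued classifiers $f_1,\dots,f_m$ such that:

- $i\mapsto f_i(x)$ is monotone for every $x$;
- $G_\lambda(f_i)\ge G^*_\lambda-\eta$ for all $\lambda\in I_i$.

A pointwise monotone family realizes at most three patterns on two points. It therefore has VC dimension at most one.

**Lemma 1 (Chains suffice).** *From an $\eta$-chain for each sign and $C\log(1/\delta)/\eta^2$ fresh examples, one obtains a slack-consistent family that is $4\eta$-optimal with probability $1-\delta$.*

*Proof.* Interpolate each chain linearly to a path $F_t$, $t\in[1,m]$. By (F1), $|\hat B-B|\le\eta$ along both paths. Each $F_t$ satisfies $G_\lambda(F_t)\ge G_\lambda^*-\eta$ for some $\lambda$, because $f_i$ and $f_{i+1}$ both do at the common endpoint of their intervals. Taking $\lambda=0$ gives $L(F_1)\le\inf_{\mathcal H}L+\eta$. Taking $\lambda=1$ and comparing with the zero classifier gives $sB(F_m)\le\eta$.

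If $s\hat B(F_1)<0$ for both signs, some mixture of the two starting classifiers has $\hat B=0$. Use this mixture at every slack.

Otherwise, by symmetry, assume $s=1$ and $\hat B(F_1)\ge0$. Let $t(\beta)$ be the first $t$ with $\hat B(F_t)\le\beta+3\eta$. It exists on the event above; outside that event, use $t=m$ if there is none. Put $f_\beta=F_{t(\beta)}$. Since $t(\beta)$ is nonincreasing, this family is slack-consistent.

If $t(\beta)=1$, both optimality conditions hold. If not, continuity gives $\beta+2\eta\le B(f_\beta)\le\beta+4\eta$. For the $\lambda$ associated with $f_\beta$ and any feasible $g\in\operatorname{conv}\mathcal H$,
$$(1-\lambda)\big(L(f_\beta)-L(g)\big)\le\eta-\lambda\big(B(f_\beta)-B(g)\big)\le(1-2\lambda)\eta.$$
Hence $\lambda<1$ and $L(f_\beta)\le L(g)+\eta$. ∎

The next observation lets us make a sequence of decisions monotone.

**Lemma 2 (Monotone response).** *For consecutive intervals $I_1,\dots,I_m$, any $g\in\{0,1\}^m$ and any $p\in\mathbb R^2$, there is a monotone $\sigma\in\{0,1\}^m$ with $(g_i-\sigma_i)\,p(\lambda)\le0$ for all $i$ and all $\lambda\in I_i$.*

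*Proof.* If $p(\cdot)$ does not change sign, take $\sigma$ constant. Otherwise, copy $g$ on one interval containing the zero of $p(\cdot)$. On every other interval, put $\sigma_i=1$ exactly when $p(\cdot)\ge0$ there. ∎

Section 4 rules out two simpler routes. Section 5 proves the main theorem, and Section 6 gives the efficient repair.

## 4 TWO NATURAL APPROACHES FALL SHORT

### 4.1 Mixing Models from the Class

**Theorem 1 (The learner must leave the class).** *There are a distribution and a class of three classifiers for which no slack-consistent family in $\operatorname{conv}\mathcal H$ is $\varepsilon$-optimal with $\varepsilon<1/40$.*

*Proof.* Use demographic parity with equally likely groups. Group 1 is split into feature sets $S$ and $T$ of conditional masses $1/4$ and $3/4$. The label is positive with probability $1$ on $S$ and $5/6$ on $T$. Group 2 lies outside both sets. Let $\mathcal H=\{0,1_S,1_T\}$.

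The mixture $u1_S+v1_T$, with $u+v\le1$, has bias $(u+3v)/4$ and loss $L(0)-(u+2v)/8$. Suppose the family is $\varepsilon$-optimal.

- At slack $0$, we have $u\le4\varepsilon$.
- At slack $1/4$, we have $u+3v\le1+4\varepsilon$ and $u+2v\ge1-8\varepsilon$, so $u\ge1-32\varepsilon$.
- At slack $1$, we have $u+2v\ge2-8\varepsilon$, so $u\le8\varepsilon$.

The prediction on $S$ rises and then falls. ∎

### 4.2 Merging Models as Black Boxes

One could instead train a model for each of $m\approx1/\varepsilon$ multipliers and then merge them, as in [10]. A merging step that works for arbitrary models needs more data than we can afford.

**Theorem 2 (Black-box merging loses a logarithm).** *Divide $[0,1]$ into $m$ equal intervals, with $m$ even, and let $\varepsilon\le1/8$. Suppose a procedure receives arbitrary $h_1,\dots,h_m$ and $n$ examples, and returns pointwise monotone $f_1,\dots,f_m$. Suppose that for every distribution, with probability $2/3$, it achieves $G_\lambda(f_i)\ge G_\lambda(h_i)-\varepsilon$ for all $i$ and $\lambda\in I_i$. Then*
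$$64\,n\varepsilon^2\ge\tfrac23\log(m/512)-\log2.$$

*Proof.* Let $X$ be uniform on $\{\pm1\}^m$ and let $h_i=1[X_i=1]$. Draw $J$ uniformly from $\{1,\dots,m/2\}$ and set $\mathbb E[2Y-1\mid X]=8\varepsilon X_J$. Let $A$ be an independent fair coin. Then
$$G_\lambda(f)=8\varepsilon(1-\lambda)\,\mathbb E[fX_J].$$
Since $\lambda\le1/2$ on $I_J$, success requires $J\in T:=\{i:\mathbb E[f_iX_i]\ge1/4\}$. The set $T$ depends only on the output.

A monotone sequence in $[0,1]$ is a mixture of step sequences. So $\sum_{i\in T}f_iX_i$ is at most twice the largest absolute partial sum of $(X_i)_{i\in T}$. Doob's inequality gives $|T|/4\le4\sqrt{|T|}$, that is, $|T|\le256$.

If the labels are replaced by fair coins, then $\Pr(J\in T)\le512/m$. The KL divergence from the original experiment to this one is at most $64n\varepsilon^2$. Data processing for the event $\{J\in T\}$ gives the bound. ∎

## 5 LEARNING BY DEFERRED DECISIONS

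**Theorem 3 (Consistency at the optimal sample size).** *Suppose $X$ has no atoms. With*
$$O\!\left(\frac{d+\log(1/\delta)}{\varepsilon^2}\right)$$
*examples, one can learn a slack-consistent family of classifiers $f_\beta:\mathcal X\to\{0,1\}$ that is $\varepsilon$-optimal with probability $1-\delta$. Over classes of VC dimension $d$, this sample size is optimal up to a constant factor.*

The method commits to a decision only when a forecast predicts a clear gain, because that gain pays for the estimation error. Close decisions are left blank. On the blanks every model has small gain, so one model can serve many neighboring multipliers. A round thus reduces $K$ relevant multipliers to $\operatorname{polylog}K$. It uses a $1/\log K$ share of the data and of the error budget, and these shares are summable.

During the construction, an *individual* is a feature vector together with a sequence of independent uniform *lottery numbers*. The learner simulates these for its examples. Expectations below are over a fresh individual, with everything already learned held fixed. Lemma 4 in the appendix removes the lottery at the end.

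**Templates.** Divide $[0,1]$ into $m=\lceil1/\varepsilon\rceil$ equal *cells*. A *grid* is a set of cell endpoints containing $0$ and $1$. It cuts $[0,1]$ into *pieces*.

A *template* consists of a grid and, for each individual, a word over the cells of the form
$$\alpha\cdots\alpha\ \ast\cdots\ast\ \alpha'\cdots\alpha',\qquad\alpha,\alpha'\in\{0,1\}.$$
The symbol $\ast$ is a blank, and runs may be empty. There are two kinds of individuals.

- An *active* individual's blanks form a nonempty union $[a,b]$ of current pieces, called its *zone*.
- A *retired* individual either has no blanks, or has $\alpha\ne\alpha'$ and blanks on exactly one piece of the round in which it retired.

A *filling* assigns a member of $\mathcal H$ to each current piece, to be used on the active blanks there. It also assigns one to each piece of each past round, to be used on the blanks retired there in that round. This defines a classifier $g_c$ for each cell $c$. Under any filling, the word of a retired individual is monotone.

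The *deficit* of a filling is
$$\max_c\max_{\lambda\in c}\big(G^*_\lambda-G_\lambda(g_c)\big).$$

Initially the pieces are the cells, everyone is active with zone $[0,1]$, and $\alpha=\alpha'=0$. Gains are 2-Lipschitz in $\lambda$, so some filling has deficit at most $5\varepsilon$. We repeat Algorithm 1 while the number of pieces exceeds a large constant $K_0$.

---

**Algorithm 1: One round of deferral.**

**Input:** a template with $K$ pieces. Put $\omega=\log K$, $\gamma=\varepsilon\omega^3$ and $\kappa=\omega^{-4}$.

- **Forecast.** From $\lceil D/(\varepsilon^2\omega)\rceil$ fresh examples, learn the forecast $P\in[-1,1]^2$ of Claim 1, using the tests in Claims 3 and 4. For a given individual, a grid point $\lambda$ *recommends* $1$ if $P(\lambda)\ge\gamma$ and *recommends* $0$ if $P(\lambda)\le-\gamma$. Otherwise it is *neutral*.

- **Tighten.** Consider each active individual, with zone $[a,b]$.
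  - Suppose $a$ and $b$ recommend the same decision. Since $P(\cdot)$ is affine, so do all grid points in the zone and on at least one side of it. Write this decision on the zone and on one such side, and retire the individual.
  - Otherwise, set $a'=a$ if $a$ is neutral. If it is not, let $a'$ be the last grid point with the same recommendation as $a$, and write that recommendation on $[0,a']$ as the new $\alpha$. Define $b'$ and the new $\alpha'$ symmetrically. The zone becomes $[a',b']$.

- **Cut.** Draw $CD\omega/\kappa^2$ fresh individuals, and cut $[0,1]$ at empirical quantiles of their endpoints $a',b'$. This gives at most $C/\kappa$ *blocks*. For each block, at most a $\kappa/2$ fraction of the sample has an endpoint in its interior.

- **Round.** For each individual still active, consider each piece $I\subseteq[a',b']$ whose block $Q$ is not contained in $[a',b']$. Apply the first rule that fits.
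  1. If $I=[a',b']$, leave it blank when $\alpha\ne\alpha'$, and write $\alpha$ when $\alpha=\alpha'$.
  2. If $I$ starts at $a'$, write $\alpha$. If it ends at $b'$, write $\alpha'$.
  3. Write $\alpha$ if $a'$ is interior to $Q$, and $\alpha'$ otherwise.

  Retire the individual if $[a',b']$ contains no block.

- **Merge.** In each block, keep the first and last pieces. Call the rest the *middle*. Greedily divide the middle into at most $2/\kappa+1$ runs of pieces, each being a single piece or having at most a $\kappa$ fraction of the middle's length. Each run becomes one new piece.

---

*Proof of Theorem 3.* Since $K\le m$ and $\varepsilon$ is small, $\gamma\le1$. We analyze one round in four claims.

A *test family* is a number $\lambda$ together with functions $t_h=u+vh(X)$, $h\in\mathcal H$. Here $u$ and $v$ are fixed functions of the individual and the forecast value, with $|v|\le1$ and $|t_h|\le1$.

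**Claim 1.** *Given at most $CK^3$ test families, one can learn $P$ so that, with probability $1-\delta/K$, every family and every $h\in\mathcal H$ satisfy*
$$\mathbb E[t_hZ(\lambda)]\le\mathbb E\big[t_hP(\lambda)+\gamma t_h^2\big]+C\varepsilon/\omega.\tag{1}$$

*Proof:* Take nets $\mathcal N_i$ of radii $r_i=\kappa2^{-i}$, for $0\le i\le i^*=\lceil\log_2(1/\gamma)\rceil$. All these radii are at least $\varepsilon/(2\log m)$. So one application of (F2), with $O(D/\varepsilon^2)$ examples, supplies the nets for all rounds. We condition on its success.

For each family, give Lemma 3 the following tests:

- $t_g$ for $g\in\mathcal N_0$, with rate $\gamma$;
- $v(g-g')$ for $g\in\mathcal N_i$, $g'\in\mathcal N_{i-1}$ and $i\geq1$, with rate $\gamma2^{i/2}\le2$.

The confidence parameter $CD(\omega+i)$ at level $i$ makes the total failure probability at most $\delta/K$.

Let $h_i\in\mathcal N_i$ be nearest to $h$, and decompose
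$$t_h=t_{h_0}+\sum_{i=1}^{i^*}v(h_i-h_{i-1})+v(h-h_{i^*}).$$
We have $\mathbb Et_{h_0}^2\le\mathbb Et_h^2+\kappa$, and the $i$th summand has second moment at most $3r_i$. The last term contributes at most $2r_{i^*}\le2\gamma\kappa$. With $n=\lceil D/(\varepsilon^2\omega)\rceil$,
$$\mathbb E[t_h(Z-P)(\lambda)]\le\gamma\,\mathbb Et_h^2+C\sum_{i\ge0}2^{-i/2}\Big(\gamma\kappa+\frac{D(\omega+i)}{\gamma n}\Big).$$
Both $\gamma\kappa$ and $D\omega/(\gamma n)$ are at most $\varepsilon/\omega$, which proves (1).

**Claim 2.** *The round produces a template with at most $C\omega^8$ pieces. With probability $1-\delta/K$, for every block, the individuals with $a'$ or $b'$ in its interior have mass at most $\kappa$. In particular, those newly retired with a blank on any given piece have mass at most $\kappa$.*

*Proof:* The number of pieces is at most $C/\kappa^2$. The mass bound follows from Hoeffding's inequality and a union bound over at most $K^2$ possible blocks.

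In the second case of Tighten, $P(\cdot)$ is affine and the endpoints share no recommendation. Hence $a\le a'<b'\le b$, and the following holds:

> (∗) Every grid point strictly between $a'$ and $b'$ is neutral. The point $a'$ is neutral or recommends $\alpha$. The point $b'$ is neutral or recommends $\alpha'$.

It remains to check the word after Round. If $[a',b']$ contains a block, the contained blocks form the new zone, with $\alpha$ written to their left and $\alpha'$ to their right. Otherwise $[a',b']$ shares pieces with only one or two blocks. If it has at least two pieces, the rules fill it with a run of $\alpha$ followed by a run of $\alpha'$. If it has one piece, rule 1 gives a valid retired word.

**Claim 3.** *Take any filling of the old template, with $h_I$ on the active blanks of piece $I$. Keep using $h_I$ on those that survive Tighten and Round. Then the deficit increases by at most $C\varepsilon/\omega$.*

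*Proof:* Fix a piece $I$ in a block $Q$. The old decision minus the new decision is the same on all cells of $I$, and it is zero for previously retired individuals. It has the form $t=u+vh_I\in\{-1,0,1\}$.

The functions $u,v$ depend on the cuts only through $Q$. We can therefore list these families before learning $P$, for every piece $I$, every grid interval $Q\supseteq I$, and both endpoints $\lambda$ of $I$. There are at most $2K^3$ of them.

Suppose $t\ne0$, and let $\lambda$ be an endpoint of $I$. There are two cases.

- If $\lambda$ is not neutral, the new decision is the one that $\lambda$ recommends. For Tighten this holds by construction. For Round it follows from (∗) and rules 1 and 2. Thus $tP(\lambda)+\gamma t^2\le0$.
- If $\lambda$ is neutral, the change came from Round. So $a'$ or $b'$ is interior to $Q$, an event of mass at most $\kappa$. Here $tP(\lambda)+\gamma t^2\le2\gamma$.

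By (1), the lost gain is at most $2\gamma\kappa+C\varepsilon/\omega\le C\varepsilon/\omega$ at both endpoints. It is affine in $\lambda$, so the bound holds throughout $I$.

**Claim 4.** *After Merge, some filling has deficit at most $C\varepsilon/\omega$ larger still.*

*Proof:* Let $Q$ be a block with a nonempty middle. The individuals with an active blank on any piece of $Q$ form the same set $U_Q$, namely those with $Q\subseteq[a',b']$. By (∗), both ends of the middle are neutral for these individuals.

Include the families $\pm h1_{U_Q}$ at these two points, for every possible $Q$. By (1), for every $h\in\mathcal H$ the affine function
$$\phi_h(\lambda)=\mathbb E[h1_{U_Q}Z(\lambda)]$$
has absolute value at most $C\gamma$ at both ends. It therefore varies by at most $C\gamma\kappa=C\varepsilon/\omega$ over any run of more than one piece.

On such a run, fill all active blanks with whichever of its models $h_I$ has the largest $\phi$ at the left end. This loses at most $C\varepsilon/\omega$ everywhere on the run. Retired blanks keep their models.

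**Summing over rounds.** Choose $K_0$ so that $C(\log K)^8\le\sqrt K$ for $K>K_0$. Then $\omega$ at least halves in each round. Consequently $\sum1/\omega\le C$ and $\sum1/K\le C$, where the sums are over rounds.

The rounds use $O(D/\varepsilon^2+D\log^9m)=O(D/\varepsilon^2)$ examples. With probability $1-C\delta$, the final template has a filling with deficit at most $C\varepsilon$. So far the learner has not needed to know any filling.

**Finding a filling.** Draw $\lceil D/\varepsilon^2\rceil$ fresh examples and choose a filling of least empirical deficit. We show that empirical gains are uniformly accurate. Each $g_c$ is a sum of three kinds of terms.

- The written decisions contribute $\alpha\,1[c\text{ is in the left run}]+\alpha'\,1[c\text{ is in the right run}]$. Each summand is monotone in $c$, so (F1) gives error $C\varepsilon$.
- The active blanks contribute $h1_U$, for one of at most $K_0$ sets $U$. The error is $C\varepsilon$.
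- Each past round contributes $h1_T$, for one of its $K$ sets $T$ of mass at most $\kappa$. By (F1) with $\Lambda=\log(2K^2/\delta)$, the error is at most $C\varepsilon\sqrt{\kappa\omega}+C\varepsilon^2\omega\le C\varepsilon/\omega$.

Apply these bounds to both coordinates of $Z$ and add them. All gains, for all fillings, cells and $\lambda$, are estimated within $C\varepsilon$. So is $G^*_\lambda$. The chosen filling thus has deficit at most $C\varepsilon$.

**Making the active words monotone.** Each active individual now has one decision $g_I$ on each of at most $K_0$ pieces. For a forecast value $p$, let $\sigma$ be the response to $g$ and $p$ from Lemma 2.

Apply Lemma 3 to the tests $(g_I-\sigma_I)1_{\text{active}}$, at both endpoints of every piece. Use rate $\varepsilon$, confidence parameter $CD$ and $\lceil D/\varepsilon^2\rceil$ fresh examples. Each test satisfies $tP(\lambda)\le0$ pointwise, so replacing $g$ by $\sigma$ loses at most $C\varepsilon$. Retired words are already monotone, so the result is a $C\varepsilon$-chain.

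Run the construction for both signs, then apply Lemma 1 and Lemma 4. This proves the upper bound.

**Lower bound.** Let $A$ be a fair coin independent of $(X,Y)$. Every classifier then has zero bias, and the problem contains ordinary agnostic learning. That requires $\Omega(D/\varepsilon^2)$ examples, even for improper learners and label probabilities near $1/2$ [15]. Appending an irrelevant uniform feature makes the hard distributions atomless. ∎

## 6 REPAIRING A LIST OF MODELS

We now allow atoms and start from models produced by any training method.

**Theorem 4 (Efficient repair).** *Let $\mathcal H$ consist of $M\ge2$ given classifiers and zero. For any distribution, $O(\log(M/\delta)/\varepsilon^2)$ examples suffice to obtain a slack-consistent family that is $\varepsilon$-optimal with probability $1-\delta$. Each $f_\beta$ is a mixture of at most two deterministic classifiers, and it depends on $x$ only through the given models' decisions. Training and evaluation take polynomially many real arithmetic operations, including exponentiation. The sample size is optimal over lists of size $M$.*

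The proof uses two ideas from [11]: hints drawn from a separate sample, and seeds shared along a lexicographic order. We use that order as the clock of an online algorithm, so that no separate rounding step is needed.

*Proof.* Estimate all gains within $\varepsilon$. The upper envelope of the lines $\lambda\mapsto\hat G_\lambda(h)$ gives $m\le M+1$ intervals $I_i$ and models $h_i$ with $G_\lambda(h_i)\ge G^*_\lambda-2\varepsilon$ on $I_i$.

Identify each individual with its pattern $x=(h_1,\dots,h_m)\in\{0,1\}^m$, and order patterns lexicographically. Let $j=(i,\lambda)$ range over the $2m$ pairs in which $\lambda$ is an endpoint of $I_i$. For monotone $\sigma\in\{0,1\}^m$, put
$$v_j(x,\sigma)=(x_i-\sigma_i)\,(1-\lambda,\lambda).$$
By Lemma 1, it suffices to find monotone words $f(x)$ with $R_j:=\mathbb E\langle v_j(X,f(X)),Z\rangle\le C\varepsilon$ for all $j$.

**Construction.** Let $\Lambda=\log(2m/\delta)$ and $n=\Lambda/\varepsilon^2$. Draw $N\sim\mathrm{Poisson}(2n)$ fresh examples and split them by fair coins into two samples. If $N>4n$, return the zero family without drawing them; this has probability at most $\delta$. Let $a_x$ and $a'_x$ be $\varepsilon$ times the sum of $Z$ at pattern $x$ in the first and second sample.

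Define $f(x)$ in increasing order of $x$. Set
$$q_j=\exp\sum_{y<x}\langle v_j(y,f(y)),a'_y\rangle.$$
Choose a law for $\sigma$ such that
$$\mathbb E_\sigma\sum_jq_j\,e^{\langle v_j,a_x\rangle}\big(1+\langle v_j,\psi\rangle\big)\le\sum_jq_j\qquad\text{whenever }\|\psi\|_\infty\le\tfrac12.\tag{2}$$
For fixed $\psi$, the response to $p=a_x+\psi$ from Lemma 2 satisfies (2), because $1+y\le e^y$. The minimax theorem then gives one law that works for all $\psi$. Finding it is a linear program over the $2m$ monotone words, with one constraint for each corner of the square.

Sample $f(x)$ from this law using the $k$th of a sequence of independent seeds, where $k$ counts the observed patterns before $x$. Distinct observed patterns use distinct seeds. Unobserved patterns do not change the weights, so $f$ can be evaluated on demand.

**Empirical guarantee.** Let $\varphi(r)=\min(2r^2,r)$. Let $\psi(w)=w$ if $\|w\|_\infty\le1/2$, and $\psi(w)=0$ otherwise. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, every $v$ with $\|v\|_1\le1$ satisfies
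$$e^{\langle v,w\rangle-\varphi(\|w\|_\infty)}\le1+\langle v,\psi(w)\rangle.$$
Condition on both samples, and combine this inequality with (2) at each observed pattern, taking $w=a'_x-a_x$. With $\Phi=\sum_x\varphi(\|a'_x-a_x\|_\infty)$, we get
$$\mathbb E\sum_j\exp\Big(\sum_x\langle v_j,a'_x\rangle-\Phi\Big)\le2m.$$
So with probability $1-\delta$, we have $\sum_x\langle v_j,a_x'\rangle\le\Phi+\Lambda$ for every $j$.

Given $N$, the fair split makes $a'_x-a_x$ a sum of independent centered terms. Hence $\mathbb E[\Phi\mid N]\le4\varepsilon^2N$. Changing one example and its coin changes $\Phi$ by at most $4\varepsilon$. For $N\le4n$, McDiarmid's inequality gives $\Phi\le22\Lambda$ with probability $1-\delta$.

**Population guarantee.** Now condition on the first sample and the seeds. The second sample is independent across patterns, and $f(x)$ depends on it only through earlier patterns. For $v=v_j(x,f(x))$, the Poisson formula gives
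$$\mathbb E\big[e^{-\langle v,a'_x\rangle}\mid\text{earlier patterns}\big]\le\exp\big(-\varepsilon n\,\mathbb E[1_{X=x}\langle v,Z\rangle]+\varepsilon^2n\Pr(X=x)\big).$$
Multiply over patterns, then apply Markov's inequality and a union bound. With probability $1-\delta$, for every $j$,
$$\varepsilon nR_j\le\sum_x\langle v_j,a'_x\rangle+2\Lambda.$$
Together with the empirical guarantee, this gives $R_j\le25\varepsilon$.

For the lower bound, use a list that shatters $\lfloor\log_2M\rfloor$ points and argue as in Theorem 3. ∎

For a general class, form a list by maximizing $\hat G_\lambda$ on an $\varepsilon$-grid of multipliers, for both signs. By (F1), a $C\varepsilon$-chain for this list is also a $C\varepsilon$-chain for the class. We obtain a learner for arbitrary distributions that makes $O(1/\varepsilon)$ calls to cost-sensitive empirical risk minimization and uses $O((d+\log(1/(\varepsilon\delta)))/\varepsilon^2)$ examples.

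## 7 DISCUSSION

For two groups under demographic parity or equal opportunity, the reversals reported in [1] can be avoided with no change in the order of sample complexity. They can be forced on a learner confined to mixtures of its models. Once the learner may combine models differently for different individuals, it can compete with the whole fairness–accuracy frontier while changing each decision at most once.

Two questions remain. First, Theorem 3 is a statistical result, and we do not know how to carry out its joint search over fillings efficiently. Second, with atoms its construction still makes decisions monotone for every fixed lottery number, but the averaged probabilities need not be monotone. Section 6 resolves both issues at an additive cost of $\log(1/\varepsilon)/\varepsilon^2$ examples. That cost affects the order of the bound only when $d+\log(1/\delta)\ll\log(1/\varepsilon)$.

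Our arguments use a single linear constraint. They do not cover equalized odds or overlapping groups.

## A Supporting Theoretical Results

The first lemma combines minimax forecasting, as in [13], with the product weights of [16].

**Lemma 3 (Forecasting).** *Fix finitely many tests $t_j(x,p)\in[-1,1]$, each with a point $\lambda_j\in[0,1]$, a rate $\theta_j\in(0,2]$ and a confidence parameter $\Lambda_j\ge1$. From $n$ examples one can learn a forecast $P\in[-1,1]^2$, depending on the individual and one new lottery number, with the following property. With probability $1-2\sum_je^{-\Lambda_j}$, for all $j$,*
$$\mathbb E[t_j\cdot(Z-P)(\lambda_j)]\le\theta_j\,\mathbb Et_j^2+\frac{38\Lambda_j}{\theta_jn}.$$

*Proof.* Restrict $p$ to a finite $1/n$-net of $[-1,1]^2$ in the sup norm. Put $\eta_j=\theta_j/18$ and
$$r_j(x,p,z)=t_j(x,p)\,(z-p)(\lambda_j)-|t_j(x,p)|/n.$$
Then $|r_j|\le3|t_j|$ and $|\eta_jr_j|\le1/2$.

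Process the examples in order. Maintain $w_j=\prod(1+\eta_jr_j)$, where the product is over past steps. At each step and for each $x$, choose a law for $p$ such that
$$\mathbb E_p\sum_je^{-\Lambda_j}w_j\eta_j\,r_j(x,p,z)\le0\qquad\text{for all }z\in[-1,1]^2.$$
Such a law exists by the minimax theorem: the expression is affine in $z$, and the net point nearest to $z$ makes every $r_j\le0$. Draw the forecast for the current example from this law.

The process $\sum_je^{-\Lambda_j}w_j$ is a nonnegative supermartingale. So at the end, $\log w_j\le\Lambda_j$ for all $j$, except with probability $\sum_je^{-\Lambda_j}$.

Let $\mathbb E_i$ denote expectation at step $i$ given the past. We have $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Therefore
$$w_j^{-1}\exp\sum_i\big(\eta_j\mathbb E_ir_j-2\eta_j^2\mathbb E_ir_j^2\big)$$
is also a supermartingale. It ends above $e^{\Lambda_j}$ with probability at most $e^{-\Lambda_j}$. Outside these failure events,
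$$\eta_j\sum_i\mathbb E_ir_j\le2\Lambda_j+18\eta_j^2\sum_i\mathbb E_it_j^2.$$
Let the lottery number select a uniformly random step and a draw from that step's law. Dividing by $\eta_jn$ and using $1/n\le2\Lambda_j/(\theta_jn)$ gives the claim. ∎

The second lemma uses the lexicographic partition of [11]. Monotonicity replaces the union bound over classifiers.

**Lemma 4 (Removing the lottery).** *Suppose $X$ has no atoms, and let $f_\beta(x,\xi)\in[0,1]$ be monotone in $\beta$ for each $x$ and each lottery value $\xi$. From $O(\log(1/\delta)/\varepsilon^2)$ examples one can obtain a slack-consistent family $\mathcal X\to\{0,1\}$ with the following property. With probability $1-C\delta$, its loss and bias differ from those of $f_\beta$ by at most $C\varepsilon$, for every $\beta$.*

*Proof.* Thresholding at one more uniform lottery number makes $f_\beta$ take values in $\{0,1\}$. This preserves monotonicity, loss and bias.

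Draw $n=\lceil1/\varepsilon^2\rceil$ points. They cut $\mathcal X$ into lexicographic intervals $S_i$, with masses $\mu_i$. Two further points fall in the same interval exactly when they are adjacent among all $n+2$ points. By exchangeability, $\mathbb E\sum_i\mu_i^2=2/(n+2)$. Draw one lottery value $\xi_i$ for each interval and use $f_\beta(x,\xi_i)$ on $S_i$. This family is deterministic and slack-consistent.

Let $V$ be $2Y-1$ or $W$, and condition on the intervals. By symmetrization and Jensen's inequality, the expected largest change in $\mathbb E[f_\beta V]$ is at most
$$2\,\mathbb E\sup_\beta\Big|\sum_i\tau_i\mu_iV_if_\beta(X_i,\xi_i)\Big|.$$
Here the $\tau_i$ are independent signs, and $(X_i,V_i)$ is drawn conditionally on $X\in S_i$.

Each summand changes at most once as $\beta$ increases. The sum is therefore its initial value plus a partial sum of independent signed terms, ordered by their change points. Doob's inequality bounds the display by $6(\sum_i\mu_i^2)^{1/2}$. By Markov's inequality, with probability at least $1/2$, both loss and bias change by at most $C\varepsilon$, uniformly in $\beta$.

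Make $\lceil\log_2(1/\delta)\rceil$ independent attempts, so that one succeeds with probability $1-\delta$. Each candidate family has VC dimension at most one, as does the original. By (F1), $C\log(1/\delta)/\varepsilon^2$ further examples estimate all their losses and biases within $\varepsilon$. Return the candidate whose largest estimated discrepancy from the original is smallest. ∎
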